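\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\pto}{\stackrel{p}{\to}}

\begin{document}

\title{A Short Proof of Unbiasedness and Efficiency in Instrumental Variables Models with Known First-Stage Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andrews and Armstrong (2017) show that the normal instrumental variables model with known first-stage sign has a unique unbiased estimator when there is one instrument, and an unbiased estimator asymptotically equivalent to two-stage least squares when there are several. We give a short proof of both results, based on two exact identities and free of any approximation to the normal tail. The first identity yields unbiasedness and, in the same step, a sharp bound on mean absolute error. The second recovers the linear term of two-stage least squares exactly, so that only the error in the estimated weights remains to be bounded. The argument also shows that the original assumption of comparably strong instruments can be dropped.
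\end{abstract}

\section{Introduction}

The reasoning that justifies an instrument usually also says in which direction it moves the endogenous regressor. Andrews and Armstrong (2017), henceforth AA, show that this information permits exactly unbiased estimation in the linear instrumental variables (IV) model with normal errors and known reduced-form variance. With one instrument they find the unique unbiased estimator (their Theorem 2.1). With several they construct an unbiased estimator that is equivalent to two-stage least squares (2SLS) when the instruments are strong, and hence efficient under iid errors (their Theorem 3.1). This paper gives a short proof of these two results.

Most of the work in AA goes into efficiency. They first treat one strong instrument, using an expansion of the Mills ratio (their Theorem 2.3). They then bound the mean absolute error of the single-instrument estimator, by splitting an integral into regions and applying two-sided Mills ratio inequalities (their Lemma A.2). Four further lemmas connect their estimator to 2SLS through two infeasible intermediate estimators.

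We replace these steps by two identities. The first writes the single-instrument estimation error, multiplied by the density of the data, as a mixture of translates of one function. Integrating it gives unbiasedness, and integrating its absolute value gives the bound on mean absolute error. The second observes that a certain Rao-Blackwellized product is unbiased for a reduced-form coefficient, and so must equal the least squares estimate of that coefficient. Efficiency then follows in a few lines. We need no tail inequalities or case splits, and AA's Theorem 2.3 becomes a special case rather than an input.

Sections \ref{sec:setting} and \ref{sec:lit} set out the model and discuss earlier work. Section \ref{sec:single} covers one instrument. Section \ref{sec:multi} covers any number, and closes with two extensions that the main argument does not use. Complete proofs are in Appendix \ref{app}.

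\subsection{Setting}\label{sec:setting}

We work in the model of AA. An outcome and a scalar endogenous regressor satisfy $Y=Z\pi\beta+U$ and $X=Z\pi+V$, where $Z$ holds $k$ fixed instruments and the errors are jointly normal with mean zero. Regressing $Y$ and $X$ on $Z$ gives coefficient vectors $\xi_1$ and $\xi_2$ with
\[
\xi=\begin{pmatrix}\xi_1\\ \xi_2\end{pmatrix}\sim
N\left(\begin{pmatrix}\pi\beta\\ \pi\end{pmatrix},\Sigma\right),
\]
where $\Sigma$ is known and positive definite. The parameter $(\pi,\beta)$ lies in a set $\Theta\subseteq(0,\infty)^k\times\R$, and estimators use the data only through $\xi$. Strong instruments are modeled by letting $\pi$ diverge while $\beta$, $\Sigma$ and $W=Z'Z$ stay fixed.

A central role is played by the moment vector at the true parameter,
\[
g=g(\xi)=\xi_1-\beta\xi_2 .
\]
It is normal with mean zero, and its distribution does not depend on $\pi$.

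\subsection{Related Literature}\label{sec:lit}

Hirano and Porter (2015) show that unbiased IV estimation is impossible when the first stage is unrestricted. Under a sign restriction, unbiased estimation of the reciprocal of a normal mean goes back to Voinov (1985); see also Voinov and Nikulin (1993). The resulting estimator of a ratio of means appears in Tessore (2017) as well as in AA, and Angrist and Koles\'ar (2024) discuss its use in just-identified IV.

The closest antecedent of our first identity is Bhagwat and Marchand (2025). They prove Voinov's result, and its extension to Laplace transforms in one-parameter exponential families, by an interchange of integrals. Like AA, they then handle a ratio by orthogonalizing the numerator. Our Lemma \ref{lem:mix} sets up the same interchange in the plane, using the classical Laplace representation of the Mills ratio, and applies it directly to the estimation error. Unbiasedness alone already had a short proof. The gain is that one calculation now also controls absolute error, which is the difficult step in the efficiency proof.

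All estimators below are due to AA. We also borrow from them the use of completeness for uniqueness, and the use of split-sample independence to factor an expected absolute error (their Lemma A.6). Their Lemma A.3 uses completeness to evaluate a Rao-Blackwellized estimator with constant weights, and our Lemma \ref{lem:lin} applies that idea to a product. To our knowledge the sharp bound (\ref{eq:mad}), Lemma \ref{lem:lin} and Theorem \ref{thm:unequal} are new. We do not revisit AA's results on higher moments, risk lower bounds, or estimated variances.

\section{Unbiasedness with a Single Instrument}\label{sec:single}

Let $k=1$, write $\sigma_1^2,\sigma_{12},\sigma_2^2$ for the entries of $\Sigma$, and put $\rho=\sigma_{12}/\sigma_2^2$. With $\Phi$ and $\phi$ the standard normal distribution function and density, AA's estimator is
\[
\hat\beta_U(\xi,\Sigma)=\hat\tau(\xi_2)\,(\xi_1-\rho\,\xi_2)+\rho,
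\qquad
\hat\tau(\xi_2)=\frac{1}{\sigma_2}\,\frac{1-\Phi(\xi_2/\sigma_2)}{\phi(\xi_2/\sigma_2)} .
\]

\subsection{The Estimation Error as a Mixture}

Let $f$ be the density of $\xi$ under $(\pi,\beta)$, and let $v=(\sigma_{12},\sigma_2^2)'$ be the second column of $\Sigma$.

\begin{lemma}\label{lem:mix}
For every $x\in\R^2$,
\begin{equation}\label{eq:mix}
\bigl(\hat\beta_U(x,\Sigma)-\beta\bigr)f(x)=\int_0^\infty e^{-\pi t}\,g(x+tv)\,f(x+tv)\,dt .
\end{equation}
\end{lemma}

The right side mixes translates of the function $gf$. The sign restriction enters only to make the total mixing weight finite, and equal to $1/\pi$.

\subsection{Unbiasedness, Risk and Uniqueness}

Translation changes neither the integral of $gf$, which is zero, nor that of $|gf|$, which is $E|g|$. This gives the first half of the next theorem.

\begin{theorem}\label{thm:single}
For all $\pi>0$ and $\beta\in\R$, the estimator $\hat\beta_U$ is unbiased for $\beta$ and
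\begin{equation}\label{eq:mad}
E\bigl|\hat\beta_U-\beta\bigr|\le \frac{E|g|}{\pi}.
\end{equation}
If $\Theta$ contains a nonempty open set, every non-randomized estimator that is unbiased on $\Theta$ equals $\hat\beta_U$ almost surely, under every $(\pi,\beta)$.
\end{theorem}

This is AA's Theorem 2.1, together with a sharp form of their Lemma A.2. The usual strong-instrument approximation treats the error of 2SLS as $g/\pi$. Thus (\ref{eq:mad}) says that, however weak the instrument, the mean absolute error of $\hat\beta_U$ is no larger than that approximation predicts. Equality holds when $\beta=\rho$, since then $g(x+tv)=g(x)$ for all $t$.

\section{Efficiency with Multiple Instruments}\label{sec:multi}

We now allow any $k\ge1$. Let $\xi(i)=(\xi_{1,i},\xi_{2,i})'$ collect the two coefficients on instrument $i$, and let $\Sigma(i)$ be their variance matrix.

\subsection{Rao-Blackwellized Estimators}

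Following AA, draw $\zeta\sim N(0,\Sigma)$ independently of $\xi$ and set $\xi^{(a)}=\xi+\zeta$ and $\xi^{(b)}=\xi-\zeta$. These vectors are jointly normal and uncorrelated, hence independent. Each has the mean of $\xi$ and variance $2\Sigma$. Write
\[
\hat\beta_i=\hat\beta_U\bigl(\xi^{(a)}(i),2\Sigma(i)\bigr),\qquad s=\xi_2^{(b)} .
\]
Given bounded weights $\hat w_i=\hat w_i(\xi^{(b)})$ that sum to one, define
\[
\hat\beta_{RB}=E\Bigl[\,\sum_{i=1}^k\hat w_i\hat\beta_i\Bigm|\xi\Bigr].
\]
Independence and Theorem \ref{thm:single} show that $\hat\beta_{RB}$ is unbiased.

Our second identity comes from noting that $s_i\hat\beta_i$ is unbiased for $\pi_i\beta$. Its conditional expectation depends only on $\xi(i)$, so by completeness it equals $\xi_{1,i}$.

\begin{lemma}\label{lem:lin}
For each $i$, almost surely,
\begin{equation}\label{eq:id}
E\bigl[s_i(\hat\beta_i-\beta)\bigm|\xi\bigr]=g_i .
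\end{equation}
Consequently, for any non-random $c\in\R^k$,
\begin{equation}\label{eq:lin}
E\bigl|\hat\beta_{RB}-\beta-c'g\bigr|\le\sqrt2\,\sum_{i=1}^k\frac{E|g_i|}{\pi_i}\;E\bigl|\hat w_i-c_is_i\bigr| .
\end{equation}
\end{lemma}

\subsection{Equivalence with 2SLS}

For $u\neq0$ let $q(u)=Wu/(u'Wu)$. Then $\hat\beta_{2SLS}=q(\xi_2)'\xi_1$, and since $q(u)'u=1$,
\[
\hat\beta_{2SLS}-\beta=q(\xi_2)'g .
\]
AA's efficient estimator $\hat\beta^*_{RB}$ is $\hat\beta_{RB}$ with the weights
\[
\hat w_i^*=q_i(s)\,s_i ,
\]
which sum to one and are bounded by the condition number of $W$. These weights have exactly the form that (\ref{eq:lin}) calls for. Taking $c=q(\pi)$, we find that both estimation errors are close to $q(\pi)'g$.

\begin{theorem}\label{thm:multi}
If $\min_i\pi_i\to\infty$, then $\|\pi\|\bigl(\hat\beta^*_{RB}-\hat\beta_{2SLS}\bigr)\pto0$.
\end{theorem}

AA's Theorem 3.1 assumes $\|\pi\|\to\infty$ and $\|\pi\|/\min_i\pi_i=O(1)$. These conditions imply $\min_i\pi_i\to\infty$, so Theorem \ref{thm:multi} contains their result. Setting $k=1$ gives their Theorem 2.3.

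\begin{corollary}\label{cor}
Let $k=1$ and $\pi\to\infty$. Then $\pi(\hat\beta_U-\hat\beta_{2SLS})\pto0$ and $E|\pi(\hat\beta_U-\beta)-g|\to0$. In particular $\hat\beta_U$ is consistent, and $\pi(\hat\beta_U-\beta)$ converges in distribution to $N(0,\sigma_1^2-2\beta\sigma_{12}+\beta^2\sigma_2^2)$.
\end{corollary}

\subsection{Extensions}

Identity (\ref{eq:id}) holds whether or not instrument $i$ is strong. A weak instrument therefore contributes the same linear term to both estimators, and one strong instrument is enough for equivalence.

\begin{theorem}\label{thm:unequal}
The conclusion of Theorem \ref{thm:multi} holds whenever $\|\pi\|\to\infty$ with $\pi\in(0,\infty)^k$.
\end{theorem}

In their Appendix A.2, AA allow an estimated weight matrix, as efficiency under heteroskedasticity requires. That extension also follows from (\ref{eq:lin}). Given a positive definite matrix $\hat W(\cdot)$ that depends on the data, define
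\[
\hat q(\xi)=\frac{\hat W(\xi)\xi_2}{\xi_2'\hat W(\xi)\xi_2},\qquad
\hat\beta_{GMM}=\hat q(\xi)'\xi_1,\qquad
\hat w_i=\hat q_i(\xi^{(b)})\,s_i .
\]

\begin{theorem}\label{thm:gmm}
Let $\|\pi\|\to\infty$ with $\|\pi\|/\min_i\pi_i=O(1)$. Suppose that these weights are uniformly bounded, and that $\hat W(\xi)$ and $\hat W(\xi^{(b)})$ converge in probability to the same positive definite matrix $W^*$. Then $\|\pi\|(\hat\beta_{RB}-\hat\beta_{GMM})\pto0$.
\end{theorem}

\section{Conclusion}

Unbiasedness, uniqueness and efficiency under a known first-stage sign follow from translation invariance of Lebesgue measure and completeness of the normal family. The same argument gives a sharp finite-sample risk bound and removes the need for instruments of comparable strength. The last result concerns convergence in probability only: our bound on the mean absolute error of $\hat\beta^*_{RB}$ deteriorates as any first-stage coefficient approaches zero.

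\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Andrews, I. and Armstrong, T. B. (2017). Unbiased instrumental variables estimation under known first-stage sign. \emph{Quantitative Economics} 8, 479--503. Results are numbered as in arXiv:1501.06630.

Angrist, J. and Koles\'ar, M. (2024). One instrument to rule them all: The bias and coverage of just-ID IV. \emph{Journal of Econometrics} 240. arXiv:2110.10556.

Bhagwat, P. and Marchand, \'E. (2025). Unbiased estimation in one-parameter exponential families for the inverse of the natural parameter with extensions. arXiv:2507.15077.

Hirano, K. and Porter, J. R. (2015). Location properties of point estimators in linear instrumental variables and related models. \emph{Econometric Reviews} 34, 720--733.

Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, third edition. Springer.

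Tessore, N. (2017). An unbiased estimator for the ellipticity from image moments. arXiv:1705.01109.

Voinov, V. G. (1985). Unbiased estimation of powers of the inverse of mean and related problems. \emph{Sankhy\=a B} 47, 354--364.

Voinov, V. G. and Nikulin, M. S. (1993). \emph{Unbiased Estimators and Their Applications, Volume 1: Univariate Case}. Kluwer.

\endgroup

\appendix
\section{Proofs}\label{app}

Throughout, $C$ denotes a finite constant that depends only on $(\beta,\Sigma,W)$ and may change from line to line. We use one textbook fact, the completeness of the normal location family (Lehmann and Romano 2005, Theorem 4.3.1), in the following form.\footnote{The usual proof is brief. The means $(\pi\beta,\pi)'$ fill an open set. Let $\mu$ be one of them and $f$ the corresponding density. For real $z$, the function $e^{z'x}f(x)$ is proportional to the $N(\mu+\Sigma z,\Sigma)$ density, so $\int e^{z'x}h(x)f(x)\,dx$ converges absolutely and vanishes for real $z$ near zero. The integral is analytic in complex $z$ with real part near zero, so it vanishes for imaginary $z$ too. Thus $hf$ has zero Fourier transform.}

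\medskip
\noindent\textbf{Completeness.} \emph{Let $k=1$. If $h(\xi)$ is integrable with mean zero for all $(\pi,\beta)$ in a nonempty open subset of $(0,\infty)\times\R$, then $h=0$ Lebesgue almost everywhere.}

\subsection{Single Instrument Case}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
Let $L_t=\exp(-tx_2-t^2\sigma_2^2/2)$. Since $\Sigma^{-1}v=(0,1)'$, expanding the quadratic form in $f$ gives
\[
e^{-\pi t}f(x+tv)=L_t\,f(x).
\]
Since $L_t=\phi(x_2/\sigma_2+t\sigma_2)/\phi(x_2/\sigma_2)$ and $\partial L_t/\partial t=-(x_2+t\sigma_2^2)L_t$,
\[
\int_0^\infty L_t\,dt=\hat\tau(x_2),\qquad\int_0^\infty(x_2+t\sigma_2^2)L_t\,dt=1 .
\]
Finally, $g(x+tv)=(x_1-\rho x_2)+(\rho-\beta)(x_2+t\sigma_2^2)$. The right side of (\ref{eq:mix}) is therefore $\bigl[\hat\tau(x_2)(x_1-\rho x_2)+\rho-\beta\bigr]f(x)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Take absolute values in (\ref{eq:mix}) and integrate over $x$. By Tonelli's theorem and translation invariance,
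\[
E\bigl|\hat\beta_U-\beta\bigr|\le\int_0^\infty e^{-\pi t}\int_{\R^2}|g(x+tv)|\,f(x+tv)\,dx\,dt=\frac{E|g|}{\pi}.
\]
As this is finite, Fubini's theorem permits the same calculation without absolute values, which gives $E[\hat\beta_U-\beta]=E[g]/\pi=0$. For uniqueness, apply completeness to the difference between $\hat\beta_U$ and any other unbiased estimator.
\end{proof}

\subsection{Multiple Instrument Case}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
The product $s_i\hat\beta_i$ is a function of $\xi(i)$ and $\zeta(i)=(\zeta_i,\zeta_{k+i})'$. We obtain $E[s_i\hat\beta_i\mid\xi]$ by integrating out $\zeta(i)\sim N(0,\Sigma(i))$, so it is a function of $\xi(i)$ alone and does not involve the parameters. By independence of $s_i$ and $\hat\beta_i$ and Theorem \ref{thm:single}, it is integrable with mean $\pi_i\beta$ for every $\pi_i>0$ and $\beta\in\R$. The same is true of $\xi_{1,i}$, so completeness applied to $\xi(i)$ gives $E[s_i\hat\beta_i\mid\xi]=\xi_{1,i}$. Subtracting $\beta E[s_i\mid\xi]=\beta\xi_{2,i}$ proves (\ref{eq:id}).

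Because the weights sum to one, (\ref{eq:id}) implies
\[
\hat\beta_{RB}-\beta-c'g=\sum_{i=1}^kE\bigl[(\hat w_i-c_is_i)(\hat\beta_i-\beta)\bigm|\xi\bigr].
\]
The first factor depends only on $\xi^{(b)}$ and the second only on $\xi^{(a)}$. Hence the $i$th term has expected absolute value at most $E|\hat w_i-c_is_i|\cdot E|\hat\beta_i-\beta|$. Applying (\ref{eq:mad}) with variance $2\Sigma(i)$ gives $E|\hat\beta_i-\beta|\le\sqrt2\,E|g_i|/\pi_i$, which proves (\ref{eq:lin}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Let $|u|_W=(u'Wu)^{1/2}$. For $u\ne0$, squaring both sides verifies the familiar formula for inversion in a sphere,
\[
\left|\frac{u}{|u|_W^2}-\frac{\pi}{|\pi|_W^2}\right|_W=\frac{|u-\pi|_W}{|u|_W\,|\pi|_W}.
\]
Since $q(u)=Wu/|u|_W^2$, equivalence of norms then gives
\begin{equation}\label{eq:inv}
\|q(u)-q(\pi)\|\le C\,\frac{\|u-\pi\|}{\|u\|\,\|\pi\|}.
\end{equation}
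Taking $u=s$ and using $|s_i|\le\|s\|$, we get $|\hat w_i^*-q_i(\pi)s_i|\le C\|s-\pi\|/\|\pi\|$. The distribution of $s-\pi$ does not depend on $\pi$, so (\ref{eq:lin}) with $c=q(\pi)$ yields
\begin{equation}\label{eq:rb}
\|\pi\|\,E\bigl|\hat\beta^*_{RB}-\beta-q(\pi)'g\bigr|\le\frac{C}{\min_i\pi_i}\to0 .
\end{equation}
Taking $u=\xi_2$ in (\ref{eq:inv}) yields
\begin{equation}\label{eq:tsls}
\|\pi\|\,\bigl|\hat\beta_{2SLS}-\beta-q(\pi)'g\bigr|\le C\,\frac{\|\xi_2-\pi\|\,\|g\|}{\|\xi_2\|}\pto0,
\end{equation}
because the numerator has a fixed distribution and $\|\xi_2\|\pto\infty$. The theorem follows from (\ref{eq:rb}), (\ref{eq:tsls}) and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
When $k=1$, the estimator $\hat\beta^*_{RB}$ is non-randomized and unbiased on $(0,\infty)\times\R$, so it equals $\hat\beta_U$ almost surely by Theorem \ref{thm:single}. Since $q(\pi)=1/\pi$, the first two claims are Theorem \ref{thm:multi} and (\ref{eq:rb}). The others follow because $g$ has the stated normal distribution.
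\end{proof}

\subsection{Extensions}

\begin{proof}[Proof of Theorem \ref{thm:unequal}]
We first sharpen (\ref{eq:rb}). From $\|\pi\|\le\|s\|+\|s-\pi\|$ and $|s_i|\le\|s\|$,
\[
\|\pi\|\,\frac{|s_i|}{\|s\|}\le|s_i|+\|s-\pi\|\le\pi_i+2\|s-\pi\| .
\]
With (\ref{eq:inv}) this gives $E|\hat w_i^*-q_i(\pi)s_i|\le C(\pi_i+1)/\|\pi\|^2$, so by (\ref{eq:lin})
\[
\|\pi\|\,E\bigl|\hat\beta^*_{RB}-\beta-q(\pi)'g\bigr|\le\frac{C}{\|\pi\|}\Bigl(1+\frac{1}{\min_i\pi_i}\Bigr).
\]
Since (\ref{eq:tsls}) needs only $\|\pi\|\to\infty$, the theorem holds along sequences with $\min_i\pi_i\ge1$.

The general case follows by a standard contiguity argument. Let $\iota$ be the $k$-vector of ones, fix $\varepsilon>0$, and put $\pi^+=\pi+\iota$ and
\[
A_\pi=\bigl\{\xi:\|\pi\|\,|\hat\beta^*_{RB}-\hat\beta_{2SLS}|>\varepsilon\bigr\}.
\]
Both estimators are fixed functions of $\xi$ and $\|\pi\|\le\|\pi^+\|$, so $P_{\pi^+}(A_\pi)\to0$ by the case just treated. The means of $\xi$ under $\pi$ and $\pi^+$ differ by the fixed vector $d=(\beta\iota',\iota')'$. Thus $dP_\pi/dP_{\pi^+}$ has second moment $\exp(d'\Sigma^{-1}d)$ under $P_{\pi^+}$, and by Cauchy--Schwarz
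\[
P_\pi(A_\pi)^2\le\exp(d'\Sigma^{-1}d)\,P_{\pi^+}(A_\pi)\to0 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gmm}]
Let $c=W^*\pi/(\pi'W^*\pi)$, so that $\|c\|=O(1/\|\pi\|)$. The map $(u,M)\mapsto Mu/(u'Mu)$ is homogeneous of degree $-1$ in $u$, and uniformly continuous near the compact set $\{\|u\|=1\}\times\{W^*\}$. Since $\xi_2-\pi$ and $s-\pi$ are $O_p(1)$, it follows that
\[
\|\pi\|\bigl(\hat q(\xi)-c\bigr)\pto0,\qquad\|\pi\|\bigl(\hat q(\xi^{(b)})-c\bigr)\pto0 .
\]
As $\hat\beta_{GMM}-\beta=\hat q(\xi)'g$, the first limit gives $\|\pi\|(\hat\beta_{GMM}-\beta-c'g)\pto0$. The second gives $\hat w_i-c_is_i\pto0$. This difference has bounded second moment, so $E|\hat w_i-c_is_i|\to0$. The right side of (\ref{eq:lin}) is therefore $o(1/\min_i\pi_i)=o(1/\|\pi\|)$, and Markov's inequality completes the proof.
\end{proof}

\end{document}
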